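# SHARP RECOVERY RATES FOR CONTROLLING AN ARBITRARY FLOW PRIOR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Training-free inverse solvers steer a pretrained flow until its endpoint explains the measurements. Experiments suggest that where a solver intervenes matters more than how accurately it looks ahead. The existing explanation is first order and does not bound the reconstruction error. We bound that error for arbitrary priors, with no dependence on dimension, assuming an exact model, global optimization and a source at the Gaussian mode. At signal-to-noise ratio Λ, the worst-case denoising error of optimally tuned N-stage receding-horizon state optimization with a one-step predictor is the noise level times $\Lambda^{1/(2N-1)+o(1)}$. Every additional stage therefore gives a polynomial gain. The upper bound also holds for compressed sensing. Replacing the one-step predictor by the exact flow map destroys the guarantee for every N, and so does full-horizon energy-optimal control. One extra term repairs the latter. If the controller pays the conditional flow-matching loss along its path, the induced regularizer is decomposable for every prior, and the error falls to the statistically optimal order.

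## 1 INTRODUCTION

A linear inverse problem asks for a signal $x^\star\in\mathbb R^d$ given

$$y=Ax^\star+\eta,\qquad \eta\sim\mathcal N(0,\nu^2I).\tag{1}$$

Flow-based solvers fit $y$ by modifying a generative trajectory, and rely on the flow to keep the result plausible. D-Flow modifies the source (Ben-Hamu et al., 2024). OC-Flow and MPC-Flow add a control to the velocity (Wang et al., 2025; Webber et al., 2026). Receding-Horizon State Optimization (RHSO) re-optimizes the state at $N$ stages (Anonymous, 2027).

The RHSO study found that spreading the optimization over stages helped much more than deepening the endpoint prediction. Its analysis shows that suitable additional stages reduce the condition number of a linearized controllability Gramian, and interprets this as a partial relaxation of the prior. That leaves the underlying question open: *does a controlled flow recover the signal, and how does its error depend on placement and on depth?*

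Our contributions are: **(i) A sharp stage law.** We prove a dimension-free error bound for RHSO with any prior. A lower bound over all grids and anchor weights matches it up to logarithms (Section 3). **(ii) A failure of depth.** Controllers that optimize the exact endpoint can fail completely on an instance that the one-step controller solves (Section 4.1). **(iii) An optimal control cost.** Adding the posterior variance to the control energy restores the optimal rate (Section 4.2).

Table 1: **Worst-case denoising error** over the instance class $\mathcal I(R)$ of Section 3.2, with $\Lambda=R/\nu$ large and $N$ fixed.

| Controller | Look-ahead | Error |
|---|---|---|
| RHSO, $N$ stages | one step | $\nu\Lambda^{1/(2N-1)+o(1)}$ |
| RHSO, any $N$ (including D-Flow) | exact flow map | at least $R/4$ |
| Energy-optimal control | full horizon | at least $R/4$ |
| Least-action control | full horizon | $O(\nu)$ |

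## 2 BACKGROUND

### 2.1 Flow Matching in noise-level coordinates

Let $p$ be a probability measure on $\mathbb R^d$ with mean $\bar x$ and finite second moment. Flow Matching uses the path $X_t=(1-t)X_0+tX_1$, with independent $X_0\sim\mathcal N(0,I)$ and $X_1\sim p$. Its velocity is $v_t(x)=\mathbb E[X_1-X_0\mid X_t=x]$ (Lipman et al., 2023; Liu et al., 2023).

Put $\sigma=(1-t)/t$ and $u=x_t/t$. The law of $X_1$ given the state is

$$q_{\sigma,u}(dx)=e^{\phi_\sigma(u)-|x-u|^2/2\sigma^2}p(dx),\qquad \phi_\sigma(u)=-\log\int e^{-|x-u|^2/2\sigma^2}p(dx).\tag{2}$$

Its mean $D_\sigma(u)$ is the one-step endpoint prediction. The flow solves $du/d\sigma=(u-D_\sigma(u))/\sigma$, and an exact MeanFlow model returns the solution map of this equation. Throughout, $c$ and $C$ are positive universal constants that may change between occurrences.

### 2.2 Training-free controllers

All controllers start from $x_0=0$.

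**Shallow RHSO.** This is the direct-endpoint variant of Anonymous (2027), with Euler execution and one anchor weight per stage. At $t_0=0$ the predictor is constant, so the first stage leaves the source unchanged and reaches $a_1=\bar x$.

A *tuning* consists of levels $\sigma_1>\dots>\sigma_{N-1}>\sigma_N=0$ and weights $\mu_k>0$. For $k=1,\dots,N-1$,

$$u_k\in\arg\min_u\ \tfrac12|AD_{\sigma_k}(u)-y|^2+\frac{\mu_k^2}{2\sigma_k^2}|u-a_k|^2,\qquad \hat x_k=D_{\sigma_k}(u_k),\tag{3}$$

$$a_{k+1}=\hat x_k+\frac{\sigma_{k+1}}{\sigma_k}(u_k-\hat x_k).\tag{4}$$

The output is $\hat x=a_N$. Minimizers exist by coercivity, and our statements hold for every choice of them.

**Deep RHSO.** Both the prediction and the executed interval use the exact flow map. The case $N=1$ is D-Flow with a quadratic source penalty.

**Energy-optimal control.** This minimizes $\frac12|Ax_1-y|^2+\mu\int_0^1|\dot x_t-v_t(x_t)|^2dt$, the objective behind OC-Flow and MPC-Flow.

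**Scope of comparison.** Webber et al. (2026) prove that exact replanning reproduces the optimal control, and interpret its cost as a regularizer. Gao et al. (2026) compare control energy with Wasserstein distance under regularity assumptions on the flow. Neither result bounds the distance to $x^\star$.

Recovery guarantees are known for low-dimensional Lipschitz generators (Bora et al., 2017). Jalal et al. (2021) treat arbitrary priors and obtain near-optimal measurement counts for posterior sampling when $x^\star$ is random. Our results concern control-based solvers and hold for each fixed signal. We know of no earlier distribution-free recovery bound or stage-count lower bound for these solvers.

## 3 RECEDING-HORIZON CONTROL OF AN ARBITRARY PRIOR

### 3.1 What does a stage buy?

We consider *denoising*, where $A=I$, and *compressed sensing*, where $A\in\mathbb R^{m\times d}$ has independent $\mathcal N(0,1/m)$ entries, independent of $\eta$. We assume only that

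$$p\big(B(x^\star,r)\big)\ge e^{-\omega},\qquad |x^\star-\bar x|\le R.\tag{5}$$

The first condition is the usual prior-mass condition of Bayesian nonparametrics (Ghosal et al., 2000). If $M$ balls of radius $r/2$ carry mass $1-\delta$, a sample from $p$ satisfies it with $\omega=\log(M/\delta)$ and probability at least $1-2\delta$.

**Theorem 1 (Recovery with $N$ stages).** *Assume (5), with $\omega\ge1$, $R\ge r>0$ and $r\ge\nu\sqrt\omega$. For a universal constant $C_\star$, set*

$$L=(R/r)^{1/(2N-1)},\qquad \sigma_k=\frac{RL^{1-2k}}{\sqrt\omega},\qquad \mu_k=\frac{C_\star\sigma_k}{L^2}.$$

*In compressed sensing, assume $m\ge C^N\omega L^2$. With probability at least $1-CNe^{-\omega}$, shallow RHSO satisfies*

$$|\hat x-x^\star|\le C^N\,r\,(R/r)^{1/(2N-1)}.$$

Taking $N$ of order $\sqrt{\log(R/r)}$ makes the overhead in both error and measurements $e^{O(\sqrt{\log(R/r)})}$. The theorem extends to random sources $\mathcal N(0,\tau^2I)$ with any fixed $\tau<1$ (Remark 7).

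The exponent has a simple origin. Suppose $\omega$ is of order one and a stage may move the state by $L\sigma$. It can then accept an error of $L\sigma$ and return an error of $\sigma/L$, so each of the $N-1$ active stages gains a factor $L^2$. The same freedom lets it fit noise of size $\nu L$. Balancing $R/L^{2(N-1)}$ against $\nu L$ gives the rate.

### 3.2 Is the exponent sharp?

Let $\mathcal I(R)$ be the class of denoising instances $(p,x^\star)$, in any dimension, with

$$\mathbb E_p|X-x^\star|^2\le R^2,\qquad p(\{x^\star\})\ge 1/8.$$

Let $\mathcal E_N(R,\nu)$ be the infimum of the errors that a single tuning can guarantee, with probability $0.9$, on every instance of $\mathcal I(R)$. The tuning may depend on $N$, $R$ and $\nu$.

**Theorem 2 (Stage law).** *For each $N\ge1$ there are $c_N,C_N>0$ such that, for all sufficiently large $\Lambda=R/\nu$,*

$$c_N\,\frac{\nu\,\Lambda^{1/(2N-1)}}{(\log\Lambda)^{N-1}}\ \le\ \mathcal E_N(R,\nu)\ \le\ C_N\,\nu\,\Lambda^{1/(2N-1)}.$$

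Thus no grid and no anchor weights let $N$ stages match $N+1$ stages. The lower bound combines two failures. A weak anchor lets the controller fit high-dimensional noise. With strong anchors, some scale falls between the stages. Resolving that scale leaves a displacement in the state that later stages cannot afford to undo.

## 4 LOOKING AHEAD TO THE ENDPOINT

### 4.1 Does an exact predictor help?

Let $p_d$ put mass $1/3$ on each of $\pm e_1$, and spread the remaining mass uniformly over

$$\{0\}\times\{\pm\alpha\}^{d-1},\qquad \alpha=\frac1{2\sqrt{d-1}}.$$

Then $(p_d,e_1)\in\mathcal I(2)$. Rescaling gives any other $R$.

**Theorem 3 (Failure of depth).** *Fix $\nu>0$ and $N\ge1$, and denoise $x^\star=e_1$ under $p_d$. Run deep RHSO with any grid and anchors, or energy-optimal control with any positive weight. Solve each optimization to within $1$ of its infimum. Then $|\hat x-x^\star|\ge1/2$ with probability tending to one as $d\to\infty$.*

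A trajectory can remain undecided between the two heavy atoms and then enter any of exponentially many light atoms at almost no cost. A controller that sees the exact endpoint selects the one that best fits the noise. Low control energy therefore need not imply a plausible reconstruction.

### 4.2 Least-action control

The missing cost is that of remaining undecided. Define the *action* of a path as the conditional flow-matching loss of its velocity:

$$\mathcal S=\int_0^1\mathbb E\big[\,|\dot x_t-(X_1-X_0)|^2\ \big|\ X_t=x_t\big]\,dt.\tag{6}$$

The integrand is the control energy plus the conditional variance of $X_1-X_0$. By Tweedie's formula this variance equals $[d+(1-t)\operatorname{div}v_t(x_t)]/t$, so no further model is needed. Divergence terms also appear in Onsager–Machlup functionals and in the likelihood objective of Zhang et al. (2024).

Write $x_t=tY(\sigma)$. A path is *admissible* if $Y$ is locally absolutely continuous on $[0,\infty)$ with $Y'\in L^2$. This implies $x_0=0$. Define

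$$\mathcal R(x)=\inf\{\mathcal S(Y):Y(0)=x\},\qquad \mathcal F_s(x)=\int_0^s\phi_\sigma(x)\,d\sigma.$$

The first quantity is the induced regularizer. The second measures how implausible $x$ is at resolutions finer than $s$.

**Theorem 4 (Decomposability).** *For every prior, every $s>0$ and all $x,x^\star$ with $\mathcal F_s(x^\star)<\infty$, we have $\mathcal R(x^\star)<\infty$ and*

$$\mathcal R(x)-\mathcal R(x^\star)\ \ge\ \frac1{18}\mathcal F_s(x)-48\,\mathcal F_s(x^\star)-\frac{|x-x^\star|^2}{2s}.\tag{7}$$

This plays the role that decomposability of the $\ell_1$ norm plays for the Lasso (Negahban et al., 2012). A candidate must pay for its fine detail, and can recover only a controlled amount at coarse scales.

**Theorem 5 (Optimal recovery).** *Let $\omega\ge1$, $\mu>0$, $\mu\ge C\nu$ and $\mathcal F_\mu(x^\star)\le\mu\omega$. In compressed sensing, assume $m\ge C\omega$. With probability at least $1-3e^{-\omega}$, every admissible path that minimizes*

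$$\tfrac12|AY(0)-y|^2+\mu\,\mathcal S(Y)$$

*to within $\mu^2\omega$ satisfies $|Y(0)-x^\star|\le C\mu\sqrt\omega$.*

An atom of mass $e^{-\omega}$ satisfies the hypothesis for every $\mu$, giving error $O(\nu\sqrt\omega)$. Fano's inequality, applied to $e^\omega$ equidistant points, shows that no denoiser improves this order in general.

Continuous priors are also covered. Suppose $p(B(x^\star,\varepsilon))\ge(\varepsilon/er)^k$ for all $\varepsilon\le r=\mu\sqrt k$, with $k\ge1$. Taking $\varepsilon=\sigma\sqrt k$ in (2) verifies the hypothesis with $\omega=5k/2$.

## 5 CONCLUSION

For arbitrary priors, the number of interventions determines the worst-case error exponent of receding-horizon control. Exact look-ahead can remove the regularization altogether. It becomes statistically optimal once the controller also pays for posterior variance.

**Limitations.** These are statistical guarantees for global optimization with an exact model. They do not bound running time or describe a fixed number of Adam steps, so Theorem 3 does not contradict the reported advantage of MeanFlow models under local optimization. The lower bounds use the source $0$, and a random source of unit variance is not covered. Theorem 2 concerns tunings that work across a class of priors and leaves a logarithmic gap.

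**Outlook.** The main remaining questions are robustness to learned denoisers and recovery under structured operators such as blur and inpainting.

## A RECOVERY WITH N STAGES

Throughout the appendices, $g\sim\mathcal N(0,I_d)$ and $n=N-1$.

### A.1 The measurement event

We use two published results for a set $\mathcal T$ of radius $\rho=\sup_{z\in\mathcal T}|z|$ and Gaussian complexity $\gamma=\mathbb E\sup_{z\in\mathcal T}|\langle g,z\rangle|$.

- *Gaussian concentration.* The supremum of $\langle g,z\rangle$, or of $|\langle g,z\rangle|$, exceeds its mean by $b$ with probability at most $e^{-b^2/2\rho^2}$.
- *Matrix deviation* (Liaw et al., 2017, Theorem 1.4 of the arXiv version). For Gaussian $A$, with probability at least $1-e^{-b^2}$,
$$\sup_{z\in\mathcal T}\big||Az|-|z|\big|\le C(\gamma+b\rho)/\sqrt m.$$

**Lemma 6 (Uniform measurement bounds).** *Suppose $\rho\le\omega^{-1/2}$ and $\gamma\le C_0$. In compressed sensing, suppose $m\ge2\omega$. There is $C_1\ge1$, depending only on $C_0$, such that with probability at least $1-3e^{-\omega}$, all $z\in\mathcal T$ satisfy*

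$$|\langle\eta,Az\rangle|\le C_1\nu,\qquad \big||Az|-|z|\big|\le C_1/\sqrt m.$$

*In compressed sensing, also $|\eta|\le2\nu\sqrt m$ on this event. For denoising, read $1/\sqrt m$ as zero.*

*Proof.* The bound on $|\eta|$ fails with probability at most $e^{-m/2}$. Given $\eta$, the vector $A^\top\eta$ has the law of $|\eta|g/\sqrt m$. In denoising, it has the law of $\nu g$. Apply the two results above. □

### A.2 Proof of Theorem 1

The case $N=1$ is immediate. Otherwise put $W=L\sqrt\omega$ and $\varepsilon_k=RL^{-2k}$, so that $\varepsilon_n=rL$. For $1\le k\le n$,

$$\sigma_k\omega=W\varepsilon_k,\quad \mu_kW=C_\star\varepsilon_k,\quad W\sigma_k=\varepsilon_{k-1},\quad \max(r,\nu W)\le\varepsilon_k,\quad \frac r{\sigma_k}\le\frac{\sqrt\omega}{L^2}.\tag{8}$$

Fix a stage and drop its index. Write states as $u=x^\star+\sigma w$, and define

$$h(w)=D_\sigma(u)-x^\star,\qquad \psi(w)=\log\int\exp\Big(\frac{\langle w,x-x^\star\rangle}{\sigma}-\frac{|x-x^\star|^2}{2\sigma^2}\Big)p(dx).$$

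The function $\psi$ is convex, with $h=\sigma\nabla\psi$, $\psi(0)\le0$ and $\mathbb Ee^{\psi(g)}=1$. Restricting the integral to the ball in (5) gives

$$\psi(w)\ge-\tfrac32\omega-|w|r/\sigma.\tag{9}$$

**Correlation with noise.** Convexity gives $\langle g-w,\nabla\psi(w)\rangle\le\psi(g)-\psi(w)$. Hence, simultaneously for all $w$,

$$\langle g,h(w)\rangle\le|w|\big(|h(w)|+r\big)+\tfrac32\sigma\omega+\sigma\psi(g).\tag{10}$$

Let $\Gamma(w)=(|w|+W)(|h(w)|+\varepsilon)$. The set $\{h(w)/\Gamma(w)\}$ has radius at most $1/W$. By (10), $\Gamma\ge\sigma$ and $\mathbb E\psi(g)_+\le1$, its Gaussian complexity is at most $4$.

Put $V=|w|/W$, $H=|h(w)|/\varepsilon$ and $\delta=C_1W/\sqrt m$. On the event of Lemma 6, for all $w$,

$$|\langle\eta,Ah\rangle|\le C_1\varepsilon^2(V+1)(H+1),\qquad \big||Ah|-|h|\big|\le\delta\varepsilon(V+1)(H+1).\tag{11}$$

The set does not depend on the trajectory, so a union bound gives (11) at every stage.

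**A comparison state.** Let $w^\circ$ minimize $\psi(w)+|w|^2/2L^2$. Comparing with $w=0$ and using (8) and (9) gives $(V^\circ)^2/2\le3/2+V^\circ$. Thus $V^\circ\le3$. Stationarity gives $h(w^\circ)=-\sigma w^\circ/L^2$, so $H^\circ\le3$.

**One stage.** Let $w^a$ represent the anchor and $w$ a minimizer of (3). Put $S=|w^a|/W$ and $J=|w-w^a|/W$, so that $V\le S+J$. Take $C_\star=8C_1$, and assume that $\delta(S+1)$ is below a small universal constant. Comparing $w$ with $w^\circ$, and applying (11) at $w^\circ$, gives

$$\frac{|Ah|^2}{2\varepsilon^2}+32C_1^2J^2\le C(S+1)^2+\frac{\langle\eta,Ah\rangle}{\varepsilon^2}.\tag{12}$$

We claim that $\delta(V+1)\le1/2$. This is trivial in denoising. In compressed sensing,

$$\langle\eta,Ah\rangle\le\tfrac12|Ah|^2+2\nu^2m\le\tfrac12|Ah|^2+2C_1^2\varepsilon^2/\delta^2.$$

Then (12) gives $J\le C(S+1)+1/(4\delta)$, which proves the claim.

It follows from (11) that $|Ah|\ge\varepsilon(H-1)_+/2$. Substituting this and the noise bound into (12) yields

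$$\tfrac1{16}(H+1)^2+32C_1^2J^2\le C(S+1)^2+C_1(S+1+J)(H+1).$$

The last term is at most $(H+1)^2/32+16C_1^2[(S+1)^2+J^2]$. Therefore $H+V\le C(S+1)$.

**Induction.** By (4),

$$w^a_{k+1}=w_k+h_k(\sigma_{k+1}^{-1}-\sigma_k^{-1}).$$

So (8) gives $S_{k+1}\le V_k+H_k$, and (5) gives $S_1\le1$. Hence $S_k+1\le C^k$. The assumption on $m$ keeps $\delta(S_k+1)$ small at every step. Finally, $|\hat x-x^\star|=H_n\varepsilon_n\le C^NrL$. □

**Remark 7 (Random sources).** Let the source be $z\sim\mathcal N(0,\tau^2I)$ with $\tau<1$, independent of $(A,\eta)$. Write states as $x^\star+\sigma(z+w)$. The recursion for $w$ is unchanged.

Put $\kappa=\sqrt{1-\tau^2}$. Outside an event of probability $e^{-\omega}$, Markov's inequality gives $\mathbb E_ge^{\psi(z+\kappa g)}\le e^\omega$, and hence $\psi(z)\le\omega$ by convexity. Jensen's inequality on the ball gives (9) for $\psi(z+w)$ with an extra term $\langle z,b\rangle/\sigma$, where $b$ is fixed and $|b|\le r$. This term is at least $-\sqrt2\,\omega$ outside another event of probability $e^{-\omega}$.

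Use convexity between $z+w$ and $z+\kappa g$ in (10). The rest of the proof applies, with constants depending on $\tau$.

## B THE STAGE LOWER BOUND

The upper bound in Theorem 2 is Theorem 1 with $\omega=C\log(2N)$ and $r=\nu\sqrt\omega$. For the lower bound, rescale to $\nu=1$ and fix any tuning.

### B.1 Weak anchors fit the noise

**Lemma 8.** *Suppose $\mu_k^2\le10^{-4}\min(1,\sigma_k)$ for some $k$. Then there are instances in $\mathcal I(R)$ along which the error tends to infinity in probability.*

*Proof.* Take $x^\star=0$, $\pi=d^{-2}$ and

$$p=(1-\pi)\delta_0+\pi\operatorname{Law}(\varrho U).$$

Here $U$ is uniform on the unit sphere, and $\varrho$ is independent and uniform on $[0,\sigma_1\sqrt d]$. This instance lies in $\mathcal I(R)$ for large $d$.

With $G(v)=\mathbb Ee^{vU_1}$, the radial profile of $\psi$ is given by

$$e^{\psi_\sigma(w)}=1-\pi+M_\sigma(w),\qquad M_\sigma(w)=\frac{\pi\sigma}{\sigma_1\sqrt d}\int_0^{\sigma_1\sqrt d/\sigma}e^{-b^2/2}G(bw)\,db.$$

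The denoiser preserves directions and has norm $\sigma\psi_\sigma'(|u|/\sigma)$, which is strictly increasing in $|u|$. If the anchor lies on the ray through $y$, rotating a state onto that ray improves the fit and does not increase the anchor cost. All iterates therefore lie on this ray. Moreover,

$$|\hat x_i|\ge\min\big(|D_{\sigma_i}(a_i)|,|y|\big),\tag{13}$$

since otherwise moving toward $a_i$ would reduce both terms of (3).

**Stage $k$ leaves the origin.** Restrict the defining integral to $\varrho/\sigma_k\in[\sqrt d/2,\sqrt d]$ and $U_1\ge1/2$. The latter event has probability at least $e^{-d/2}$ for large $d$. This gives $\psi_{\sigma_k}(12\sqrt d)\ge d$, so $\psi_{\sigma_k}'(12\sqrt d)\ge\sqrt d/12$ by convexity.

Put $b_0=\min(1,\sigma_k)/12$. Some state on the ray with $|u|/\sigma_k\le12\sqrt d$ then has a prediction of norm $b_0\sqrt d$.

Work on the event $|y|\ge0.9\sqrt d$, and suppose $|\hat x_k|\le b_0\sqrt d/2$. By (13), the anchor lies between the origin and the state just found. That state improves the fidelity by at least $b_0d/4$ and has anchor cost at most $72\mu_k^2d<b_0d/4$. This contradicts optimality.

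**The error persists.** The derivative $\psi_\sigma'(w)$ is the product of two factors: $M_\sigma/(1-\pi+M_\sigma)$, and the average of $b(\log G)'(bw)$ under the weight $e^{-b^2/2}G(bw)$. The averaged function is nonnegative and increasing in $b$.

Replace $\sigma$ by $\kappa\sigma$, with $\kappa<1$. The interval of integration grows, so the average cannot decrease. The first factor is multiplied by at least $\kappa$. Thus $\psi'_{\kappa\sigma}\ge\kappa\psi'_\sigma$.

By (4), $|a_{i+1}|/\sigma_{i+1}\ge|u_i|/\sigma_i$. Together with (13), this gives

$$|\hat x_{i+1}|\ge\min\big((\sigma_{i+1}/\sigma_i)^2|\hat x_i|,|y|\big).$$

Hence $|\hat x|\ge(\sigma_n/\sigma_k)^2b_0\sqrt d/2$, which tends to infinity. □

From now on we may assume

$$1/\mu_k\le100\max(1,\sigma_k^{-1/2})\quad\text{for all }k.\tag{14}$$

### B.2 Strong anchors can be trapped

Fix a sufficiently small universal $\delta>0$. For $0\le j\le n$, define

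$$S_j=\sum_{k=1}^j\frac1{\mu_k^2\sigma_k},\qquad \beta_j=\Big(\frac{\sigma_j}{S_j}\Big)^{1/4},$$

$$\ell_j=\delta\min(R,\sigma_j,\beta_j),\qquad Z_j=\ell_j^3S_j+\frac{\ell_j}{\sigma_{j+1}}.$$

The conventions are $\sigma_0=\beta_0=\infty$ and $1/\sigma_{n+1}=\infty$.

**Lemma 9 (Three-atom trap).** *There is $C_n'$ with the following property. Let $R\ge2$ and $\epsilon\ge3$, and assume (14). If some $j$ satisfies*

$$\ell_j\ge C_n'\epsilon,\qquad Z_j\ge C_n'\epsilon,\qquad Z_j\ell_j/\sigma_{j+1}\ge C_n'\log R,\tag{15}$$

*then a one-dimensional instance in $\mathcal I(R)$ has error at least $\epsilon$ with probability at least $0.99$.*

*Proof.* We choose $\ell\in\{\ell_j,\ell_j/4\}$ and a sign $\xi$ below, using only the tuning. Let

$$p=\tfrac14\delta_{-\ell}+\tfrac58\delta_{\xi\epsilon}+\tfrac18\delta_{-\xi\epsilon},\qquad x^\star=-\xi\epsilon.$$

Taking $C_n'$ large ensures $\epsilon\le\delta\ell$. Work on the event $|\eta|\le3$, so that $|y|\le2\epsilon$.

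**Stages up to $j$.** Let $\operatorname{Var}_k$ be the variance of $q_{\sigma_k,u_k}$. The derivative of $D_{\sigma_k}$ at $u_k$ is $\operatorname{Var}_k/\sigma_k^2$. Every minimizer therefore satisfies

$$\Delta_k:=\frac{u_k-a_k}{\sigma_k}=\frac{(y-\hat x_k)\operatorname{Var}_k}{\mu_k^2\sigma_k},\qquad |\Delta_k|\le\frac{\ell^3}{\mu_k^2\sigma_k}.$$

With $\hat x_0=\bar x$, iterating (4) gives, for $k<n$,

$$\frac{a_{k+1}}{\sigma_{k+1}}=\sum_{i=1}^k\Delta_i+\sum_{i=0}^k\hat x_i\big(\sigma_{i+1}^{-1}-\sigma_i^{-1}\big).\tag{16}$$

Thus $|u_k|\le\sigma_k\ell^3S_j+\ell$ for $k\le j$. On the support, the posterior's log-tilt $(u_kx-x^2/2)/\sigma_k^2$ has absolute value at most $3\delta^2$. Consequently,

$$\hat x_k=-\big(\tfrac14+O(\delta)\big)\ell,\qquad \operatorname{Var}_k=\big(\tfrac3{16}+O(\delta)\big)\ell^2,$$

with universal implied constants. The first estimate also holds for $k=0$. If $j=n$, the error is already at least $\epsilon$. Otherwise (16) gives

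$$a_{j+1}=(1+O(\delta))P-(1+O(\delta))Q,\qquad P=\tfrac3{64}\sigma_{j+1}\ell^3S_j,\quad Q=\ell/4.$$

Dividing $\ell$ by $4$ divides $P/Q$ by $16$. We can therefore choose $\ell$ so that $P/Q\notin(1/4,4)$. Put

$$\xi=\operatorname{sign}(P-Q),\qquad Z=\frac{P+Q}{\sigma_{j+1}}\ge cZ_j,\qquad \theta_k=\frac\epsilon2+\frac{\sigma_kZ}4.$$

Then $\xi a_{j+1}\ge(P+Q)/2\ge\theta_{j+1}$ and $a_{j+1}\ge-0.3\ell$.

**Later stages.** At a stage $k>j$, call $u$ *trapped* if $\xi u\ge\theta_k/2$ and $u\ge-\ell/3$. At a trapped state, the posterior odds of $-\ell$ against $\xi\epsilon$ are at most

$$\exp\Big(-\frac{(\ell+\xi\epsilon)(2u+\ell-\xi\epsilon)}{2\sigma_k^2}\Big)\le\exp\Big(-\frac{\ell Z}{8\sigma_{j+1}}\Big)\le R^{-2}.$$

For $\xi=1$ the first inequality uses $2u\ge\sigma_kZ/4$. For $\xi=-1$ it uses $u\ge-\ell/3$ and $Z\le\ell/\sigma_{j+1}$. The second follows from (15).

The odds of $\xi\epsilon$ against $-\xi\epsilon$ are at least $5$. Hence every trapped state satisfies

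$$\epsilon/2\le\xi D_{\sigma_k}(u)\le2\epsilon.\tag{17}$$

If $a_k$ is trapped, its residual is at most $4\epsilon$. Comparing $u_k$ with $a_k$ and using (14) gives

$$|u_k-a_k|\le400\epsilon\max(\sigma_k,\sqrt{\sigma_k})\le\frac{\theta_k}{100n}.\tag{18}$$

The last step holds for large $C_n'$, because $\theta_k\ge\max\big(\sigma_kZ/4,\sqrt{\epsilon\sigma_kZ/2}\big)$.

With $\kappa=\sigma_{k+1}/\sigma_k$, we have $\theta_{k+1}=(1-\kappa)\epsilon/2+\kappa\theta_k$. So (4), (17) and (18) give, inductively,

$$\xi a_k\ge\Big(1-\frac{k-j-1}{100n}\Big)\theta_k,\qquad \xi u_k\ge\Big(1-\frac{k-j}{100n}\Big)\theta_k.$$

The condition $u\ge-\ell/3$ is preserved too. It is automatic when $\xi=1$. When $\xi=-1$, the corrections total at most $\ell/100$, and execution averages the state with a prediction of at least $-2\epsilon$.

Thus $u_n$ is trapped, and (17) gives $|\hat x-x^\star|\ge\epsilon$. □

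### B.3 Every tuning has a trap

Put

$$L=R^{1/(2n+1)},\qquad M=C_n'\delta^{-4}\log R,\qquad \epsilon=\frac{c_NL}{(\log R)^n},$$

with $c_N$ small and $R$ large. Let $j$ be the largest index with $\ell_j\ge\delta L^{2(n-j)+1}$. The index $0$ qualifies.

**Case 1: $\sigma_{j+1}\le L^{2(n-j)}$.** This includes $j=n$. Here $\ell_j\ge\delta L$ and $Z_j\ge\ell_j/\sigma_{j+1}\ge\delta L$, so (15) holds.

**Case 2: $\sigma_{j+1}>L^{2(n-j)}$.** Then $j<n$ and $\sigma_{j+1}>L^2$. Maximality of $j$ forces

$$\beta_{j+1}<\min(R,\sigma_{j+1}/L).$$

Let $i\ge j+1$ be the first index with $\sigma_{i+1}\le\sigma_i/M$. It exists because $\sigma_{n+1}=0$. Then $\sigma_i\ge\sigma_{j+1}/M^n$ and $\beta_i\le\beta_{j+1}$. Hence

$$\sigma_i/\beta_i\ge L/M^n\ge1,\qquad \sigma_i\ge L^2/M^n\ge1,\qquad \ell_i=\delta\beta_i.$$

By (14), $S_i\le10^4n/\sigma_i$. Therefore

$$\ell_i\ge\frac{\delta L}{10n^{1/4}M^{n/2}},\qquad Z_i\ge\frac{\delta^3\sigma_i}{\beta_i}\ge\frac{\delta^3L}{M^n},\qquad \frac{Z_i\ell_i}{\sigma_{i+1}}\ge\delta^4M.$$

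So (15) holds at index $i$. In both cases Lemma 9 applies, which completes the proof of Theorem 2. □

## C FAILURE OF EXACT LOOK-AHEAD

*Proof of Theorem 3.* Put $\lambda=1/\sigma$ and $w=u/\sigma$. The flow becomes $dw/d\lambda=D$, with $w(0)$ equal to the source. The control energy becomes $\int_0^\infty|dw/d\lambda-D|^2d\lambda$, and the endpoint is $\lim_{\lambda\to\infty}w/\lambda$.

A finite-energy control contributes $O(\sqrt\lambda)$ to $w$, and finitely many jumps contribute $O(1)$. Every endpoint therefore lies in the convex hull of the support.

**Every light atom is almost free.** Fix $\xi\in\{\pm1\}^{d-1}$ and start from $b(0,\xi)$ with $b>0$. By symmetry, $w=\rho(\lambda)(0,\xi)$, where

$$\rho'=\pi_\lambda\,\alpha\tanh(\alpha\lambda\rho).$$

Here $\pi_\lambda$ is the posterior mass of the light atoms, whose odds are at least $\frac12e^{3\lambda^2/8}$. Since $\rho\ge b$, we get $\rho'\to\alpha$, and the endpoint is $(0,\alpha\xi)$. The source penalty tends to zero with $b$.

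A control can also join this trajectory from $w=0$ along a straight segment on $\lambda\in[0,1]$. For fixed $d$ this costs energy $O(b^2)$, because $\rho(1)=O(b)$ and $|D|=O(|w|)$ on that interval.

**The best light atom wins.** Let $x^\dagger$ be the light atom with $\xi_i=\operatorname{sign}\eta_i$, and put

$$\Phi(x)=\tfrac12|x-y|^2-\tfrac12|\eta|^2.$$

Energy-optimal control returns an endpoint with $\Phi\le\Phi(x^\dagger)+1$. So does the first stage of deep RHSO. Exact execution preserves the predicted endpoint, so each later stage increases $\Phi$ by at most $1$.

Let $G=\alpha\sum_{i\ge2}|\eta_i|$, which tends to infinity in probability. We have

$$\Phi(x^\dagger)\le1+|\eta_1|-G.$$

A point of the convex hull with first coordinate at least $1/2$ has all other coordinates bounded by $\alpha/2$. It therefore satisfies $\Phi\ge-2|\eta_1|-G/2$. With probability tending to one, no such point can be the output. □

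## D LEAST-ACTION CONTROL

### D.1 The action as motion plus information

Let $K_\sigma(u)=\mathrm{KL}(q_{\sigma,u}\|p)$. The Gibbs variational formula states that

$$\phi_\sigma(u)=\min_q\Big\{\mathrm{KL}(q\|p)+\frac{\mathbb E_q|X-u|^2}{2\sigma^2}\Big\},\tag{19}$$

with minimizer $q_{\sigma,u}$. In particular,

$$0\le K_\sigma(u)\le\phi_\sigma(u)\le2\phi_\sigma(u')+|u-u'|^2/\sigma^2.\tag{20}$$

Both $\phi_\sigma(u)$ and $K_\sigma(u)$ are nonincreasing in $\sigma$. For the latter, differentiation in $\beta=\sigma^{-2}$ gives

$$\partial_\beta K=\beta\operatorname{Var}_{q_{\sigma,u}}\big(|X-u|^2/2\big)\ge0.$$

Along an admissible path, write $\mathbb E_\sigma$ for expectation under $q_{\sigma,Y(\sigma)}$. Put $K=K_\sigma(Y(\sigma))$ and $f=\phi_\sigma(Y(\sigma))$. Changing variables in (6) gives

$$\mathcal S=\int_0^\infty\mathcal L\,d\sigma,\qquad \mathcal L=\mathbb E_\sigma\Big|Y'-\frac{Y-X}\sigma\Big|^2.$$

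By (2) and (19),

$$f=K+\frac{\mathbb E_\sigma|Y-X|^2}{2\sigma^2},\qquad \sigma f'=\frac{\langle Y',Y-D_\sigma(Y)\rangle}\sigma-\frac{\mathbb E_\sigma|Y-X|^2}{\sigma^2}.$$

Expanding the square in $\mathcal L$ now gives

$$\mathcal L=|Y'|^2+2K-(2\sigma f)'.\tag{21}$$

This is a pathwise relative of the I-MMSE identity (Guo et al., 2005).

Admissibility gives $|Y(\sigma)|^2=o(\sigma)$ at infinity. Taking $q=p$ in (19) then shows that $\sigma f(\sigma)\to0$ there. Define

$$B(s)=\int_0^s\mathcal L\,d\sigma+2sf(s).$$

Integrating (21) and using $f\ge0$ yields

$$\mathcal S=B(s)+\int_s^\infty(|Y'|^2+2K)\,d\sigma,\qquad B(s)\ge\int_0^s(|Y'|^2+2K)\,d\sigma.\tag{22}$$

The inequality is an equality if $\sigma f(\sigma)\to0$ at zero.

### D.2 Proof of Theorem 4

Since $\sigma\phi_\sigma(x^\star)\le\mathcal F_\sigma(x^\star)\to0$, equality holds in (22) for the constant path at $x^\star$. Its action is at most $2\int_0^\infty\phi_\sigma(x^\star)d\sigma$. This is finite because $\phi_\sigma(x^\star)=O(\sigma^{-2})$ at infinity.

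Let $Y$ be a path of finite action with $Y(0)=x$. Put $T=\int_0^s|Y'|^2\le B(s)$.

**The last segment pays for the fine detail.** Write

$$\frac{x-X}\sigma=\Big(\frac{Y-X}\sigma-Y'\Big)+Y'-\frac{Y-x}\sigma.$$

By Hardy's inequality, the last term has $L^2(0,s)$ norm at most $2\sqrt T$. Hence

$$\int_0^s\frac{\mathbb E_\sigma|x-X|^2}{\sigma^2}\,d\sigma\le\big(\sqrt{B(s)}+3\sqrt T\big)^2\le16B(s).$$

Use $q_{\sigma,Y(\sigma)}$ in (19) at $u=x$, and integrate. This gives $\mathcal F_s(x)\le9B(s)$.

**Replace that segment and run the rest earlier.** Let $Y^\circ$ move linearly from $x^\star$ to $Y(s)$ on $[0,12s]$. For $\sigma\ge12s$, put $Y^\circ(\sigma)=Y(\sigma-11s)$. The shifted part has the same kinetic cost. Its information cost cannot increase, because $K_\sigma(u)$ is nonincreasing in $\sigma$.

On the linear part, the speed is $b=|Y(s)-x^\star|/(12s)$. By (20),

$$K_\sigma(Y^\circ)\le\phi_\sigma(Y^\circ)\le2\phi_\sigma(x^\star)+b^2.$$

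In particular, equality holds in (22) for $Y^\circ$. Since $|Y(s)-x|^2\le sT$, the linear part costs at most

$$36sb^2+4\mathcal F_{12s}(x^\star)\le\frac T2+\frac{|x-x^\star|^2}{2s}+48\mathcal F_s(x^\star).$$

Therefore

$$\mathcal R(x^\star)\le\mathcal S(Y)-\frac{B(s)}2+\frac{|x-x^\star|^2}{2s}+48\mathcal F_s(x^\star).$$

Insert $B(s)\ge\mathcal F_s(x)/9$ and take the infimum over $Y$. □

### D.3 Fine-scale cost controls the noise

The next lemma uses PAC-Bayesian chaining (Audibert and Bousquet, 2007). Related information integrals characterize Gaussian width (Liu, 2025; Zadik, 2026).

**Lemma 10.** *Let $\mu>0$ and $\omega\ge1$, and put*

$$s_x=\mu+|x-x^\star|/\sqrt\omega,\qquad \Gamma_x=\mathcal F_{s_x}(x)+s_x\omega.$$

*The set $\{(x-x^\star)/\Gamma_x:\Gamma_x<\infty\}$ has radius at most $\omega^{-1/2}$ and Gaussian complexity at most $C$.*

*Proof.* The radius bound is immediate.

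**One scale.** Fix $s>0$. For $i\ge0$, put $s_i=2^{-i}s$, $q_i=q_{s_i,x}$ and $p_i=p$. Put $q_{-1}=p_{-1}=\delta_{x^\star}$. Let $b_i$ be the mean of $q_i$, and define

$$M_i=\iint\exp\Big(\frac{\langle g,X-X'\rangle}{s_i}-\frac{|X-X'|^2}{2s_i^2}\Big)\,p_i(dX)\,p_{i-1}(dX').$$

These variables do not depend on $x$, and $\mathbb EM_i=1$.

Apply the entropy inequality $\mathbb E_QF\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^F$ with $Q=q_i\otimes q_{i-1}$ and $P=p_i\otimes p_{i-1}$. Using (19) and $|X-X'|^2\le2|X-x|^2+2|X'-x|^2$, we get

$$\langle g,b_i-b_{i-1}\rangle\le10s_i\phi_{s_i}(x)+s_i\log M_i+\mathbf 1_{\{i=0\}}\frac{|x-x^\star|^2}s.$$

Monotonicity gives $\sum_is_i\phi_{s_i}(x)\le2\mathcal F_s(x)$. When this is finite, $|b_i-x|^2\le2s_i^2\phi_{s_i}(x)\to0$. Summing over $i$ gives

$$\langle g,x-x^\star\rangle\le20\mathcal F_s(x)+\frac{|x-x^\star|^2}s+s\,\Xi,\tag{23}$$

where $\Xi=\sum_i2^{-i}(\log M_i)_+$ has mean at most $2$.

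**All scales.** For $j\ge0$, let $\mathcal T_j$ be the part of the set with $2^j\mu\le s_x<2^{j+1}\mu$. Empty parts are omitted. Taking $s=2^j\mu$ in (23) gives

$$\mathbb E\sup_{z\in\mathcal T_j}\langle g,z\rangle\le22.$$

For $j\ge1$, let $e^{-\ell_j}$ be the prior mass of the annulus

$$\{x':\ 2^{j-2}\mu\sqrt\omega\le|x'-x^\star|\le2^{j+2}\mu\sqrt\omega\}.$$

These masses sum to at most $5$. If $x$ contributes to $\mathcal T_j$ and $\rho=|x-x^\star|$, the annulus contains $B(x,\rho/2)$. In particular $\ell_j<\infty$, since $\Gamma_x<\infty$.

Suppose $\ell_j\ge\omega$, and take $\sigma=\rho/\sqrt{8\ell_j}\le s_x$. Splitting (2) at this ball gives $e^{-\phi_\sigma(x)}\le2e^{-\ell_j}$. Hence

$$\Gamma_x\ge\sigma\phi_\sigma(x)\ge\rho\sqrt{\ell_j}/12.$$

If $\ell_j<\omega$, use $\Gamma_x\ge\rho\sqrt\omega$ instead. In both cases $\mathcal T_j$ has squared radius at most $144/\max(1,\ell_j)$. For $b\ge24$, Gaussian concentration gives

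$$\Pr\Big(\sup_{z\in\mathcal T_j}\langle g,z\rangle>22+b\Big)\le e^{-\ell_j}e^{-b^2/576}.$$

Sum over $j\ge1$, add the tail bound $e^{-b^2/2}$ for $\mathcal T_0$, and integrate in $b$. Symmetry of $g$ handles the absolute value. □

### D.4 Proof of Theorem 5

Apply Lemma 6 to the set in Lemma 10. Let $\hat x=Y(0)$, $h=\hat x-x^\star$, $s=s_{\hat x}$ and $\Gamma=\Gamma_{\hat x}$.

Since $s\ge\mu$ and $\phi_\sigma$ is nonincreasing, $\mathcal F_s(x^\star)\le s\omega$. Also $|h|^2\le s^2\omega$. Near-optimality gives

$$\tfrac12|Ah|^2+\mu\big(\mathcal R(\hat x)-\mathcal R(x^\star)\big)\le\langle\eta,Ah\rangle+\mu^2\omega.$$

Theorem 4 shows that $\Gamma<\infty$, so $\langle\eta,Ah\rangle\le C_1\nu\Gamma$. Substitute (7) and take $\mu\ge36C_1\nu$. Then

$$\tfrac12|Ah|^2+\frac\mu{36}\Gamma\le50\mu s\omega.$$

Thus $|Ah|\le10\sqrt{\mu s\omega}$ and $\Gamma\le1800s\omega$. For denoising, or for $m\ge C\omega$,

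$$(s-\mu)\sqrt\omega=|h|\le|Ah|+\frac{C_1\Gamma}{\sqrt m}\le10\sqrt{\mu s\omega}+\frac{s\sqrt\omega}2.$$

This forces $s\le C\mu$, and hence $|h|\le C\mu\sqrt\omega$. □
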